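# Information Pooling in Two-Sample Sparse Inference: An Exact Dependence Condition for GAP and an Oracle-Optimal Extension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The grouping, adjusting and pooling (GAP) procedure of Xia, Cai and Sun (2020) weights $m$ p-values by means of auxiliary statistics. This paper determines how much dependence it can tolerate. Let $\rho(k)$ bound the $k$th largest correlation of each null test, and suppose that at least $r\to\infty$ discoveries are made. We show that GAP asymptotically controls the false discovery rate and proportion if
$$\sup_{k>\epsilon r}\rho(k)\log\{ek/(\epsilon r)\}\to0\quad\text{for every }\epsilon>0 .$$
The statistics may be non-Gaussian, the dimension may be as large as $\log m=o(n^{1/3})$, and $r$ may diverge arbitrarily slowly. When $r=o(m)$ and the trimming constant of GAP is small, the condition is also necessary. If it fails, the false discovery rate exceeds its nominal level in a sparse normal model whose correlations obey the same bounds. We also construct an extension of GAP that is valid under dependence and matches the power of the covariate-assisted oracle at every smaller level, with as few as $(\log m)^{1+\gamma}$ discoveries.

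**Keywords:** Berman's condition; covariate-assisted inference; data-driven weights; dependent tests; false discovery rate; oracle procedure.

## 1 Introduction

Many studies in genomics and imaging compare two long parameter vectors, most of whose entries are zero under both conditions. From two independent samples of total size $n$, one tests
$$H_{0,i}:\beta_{i,1}=\beta_{i,2}\quad\text{against}\quad H_{1,i}:\beta_{i,1}\ne\beta_{i,2},\qquad 1\le i\le m .$$
A procedure that makes $R$ rejections, $V$ of them false, has false discovery proportion $\mathrm{FDP}=V/(R\vee1)$ and false discovery rate $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$. The target level $\alpha\in(0,1)$ is fixed.

### 1.1 Information Pooling under Dependence

Xia, Cai and Sun (2020), henceforth XCS, attach to each test statistic $T_i$ an auxiliary statistic $S_i$. Their GAP procedure groups the tests by $S_i$ and runs a weighted Benjamini–Hochberg (BH, 1995) procedure. Their Theorem 1 asserts asymptotic FDR and FDP control when:

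- of order $(\log m)^{3/2}$ signals have standardized size exceeding $(\log m)^{1/2+c}$;
- each test has boundedly many correlations above $(\log m)^{-2-\gamma}$, all bounded away from one;
- $\log m=o(n^{1/C})$ for some $C>5$, and a positive fraction of the hypotheses are null.

Related methods need conditions of other kinds. LAWS (Cai et al., 2022) and NAPA (Ma et al., 2022) rely on weak dependence and smooth non-null probabilities. The result of Li and Barber (2019) for dependent tests requires of order $m$ rejections. Ignatiadis and Huber (2021) need independent folds, and Fithian and Lei (2022) need a known dependence model.

For unweighted BH, Liu and Shao (2014) allow polynomially large correlated neighborhoods, and Dobriban (2026) shows that some restriction is needed even for Gaussian tests. The dependence condition closest to ours is that of Shang and Guo (2026). For Gaussian correlations decaying like $(\log k)^{-1-c}$, they bound the FDR of BH by $\alpha$ times a polylogarithmic factor in $1/\alpha$.

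On the side of power, CARS (Cai et al., 2019) attains the oracle based on $(T_i,S_i)$ for independent tests. Durand (2019) obtains optimal weights under weak dependence for a fixed number of given groups, each with a positive fraction of signals. XCS leave optimal pooling under dependence open.

### 1.2 Our Contributions

Theorem 1 replaces the three requirements above by $r\to\infty$ discoveries, $\log m=o(n^{1/3})$, and one condition linking the correlations to $r$. The procedure is unchanged. Theorem 2 shows that this condition is necessary as well as sufficient. Theorem 3 gives a computable extension with oracle power under dependence, for dense and very sparse signals alike.

Our dependence condition concerns the pairs $(T_i,S_i)$. XCS state theirs for the $T_i$ alone, although Step 3.3 of their proof uses it for the pairs. Example 1 shows that a condition on the pairs is indispensable. Section 4 shows that it costs nothing extra in the two-sample mean problem.

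The proofs start from the second-moment method of Liu (2013) and Liu and Shao (2014). We avoid its union bound over thresholds by controlling increments through derivatives of the joint density. That long-range fluctuations are shared between thresholds was also exploited by Shang and Guo (2026), using Hermite expansions.

### 1.3 Notation and Definitions

Write $\ell=\log m$ and $\delta=\ell^{3/2}n^{-1/2}$. The null and non-null index sets are $\mathcal H_0$ and $\mathcal H_1$. The standard normal density in any dimension is $\phi$, and $\bar\Phi=1-\Phi$ is the normal tail. The symbols $\xi,\xi',\xi_i$ denote independent standard normal variables or vectors. Limits are taken as $m\to\infty$, and "w.h.p." means with probability tending to one. Constants $C,c>0$ do not depend on $m$.

### 1.4 Organization of the Paper

Section 2 defines the procedures and Section 3 states the results. Section 4 verifies the conditions for two-sample statistics, and Section 5 discusses limitations. Proofs are in the Appendix.

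## 2 GAP and an Extension

### 2.1 The GAP Procedure

Let $p_i=2\bar\Phi(|T_i|)$. Fix integers $N\ge1$ and $K\ge2$, and let $\pi_*\in(0,1/2)$ be a trimming constant. XCS use $\pi_*=10^{-5}$ in practice and allow any $\pi_*>m^{-C}$ in theory.

**Step 1 (Grouping).** Choose at most $K-1$ cut points from $\{(j/N)\sqrt\ell:|j|\le4N\}$, and group the tests by $S_i$.

**Step 2 (Adjusting).** In each group $\mathcal G$ compute the estimate $1-2|\{i\in\mathcal G:p_i>1/2\}|/|\mathcal G|$ of Storey (2002). Trim it to $[\pi_*,1-\pi_*]$ to obtain $\hat\pi$. Give the tests weights proportional to $\hat\pi/(1-\hat\pi)$, with $\sum_iw_i=m$.

**Step 3 (Pooling).** Apply BH to $\min(p_i/w_i,1)$, and keep the grouping with the most rejections.

The empty set of cut points is allowed, so $R_{\rm GAP}\ge R_{\rm BH}$.

### 2.2 Cell Rules

Let a deterministic grid divide $\mathbb R$ into cells $I_1,\dots,I_L$ of length at least $h$. Put $\mathcal G_g=\{i:S_i\in I_g\}$, $m_g=|\mathcal G_g|$ and $m_{0g}=|\mathcal G_g\cap\mathcal H_0|$.

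A *cell rule* $\mathbf t$ consists of numbers $t_g^\pm\ge0$ with $t_g=t_g^++t_g^-\le1$. It rejects $i\in\mathcal G_g$ when
$$\bar\Phi(T_i)\le t_g^+\quad\text{or}\quad\Phi(T_i)\le t_g^- .$$
Its numbers of rejections and false rejections are $R(\mathbf t)$ and $V(\mathbf t)$.

Consider weighted BH with weights that sum to $m$ and equal $w_g$ on cell $g$. If it makes $R$ rejections, it coincides with the cell rule $t_g^\pm=\min(\alpha Rw_g/m,1)/2$. Therefore
$$\sum_gm_gt_g\le\alpha R(\mathbf t).\tag{1}$$
GAP is of this form, with $L=8N+2$ and $h=\sqrt\ell/N$.

### 2.3 The GAP+ Procedure

Let $u=\lceil(\log\ell)^{1/3}\rceil$ and
$$\kappa(x)=\int_{-1}^1(1-|y|)\,e^{u^2y^2/2}\cos(uyx)\,dy .$$

**Step 1.** Use the grid $\{j/(u\sqrt\ell):|j|\le u^2\ell\}$, so that $h=1/(u\sqrt\ell)$ and $L=O(u^2\ell)$.

**Step 2.** Let $\hat m_{0g}$ be $\sum_{i\in\mathcal G_g}\{\kappa(T_i)+1/u\}$, trimmed to $[0,m_g]$.

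**Step 3.** Choose a cell rule that maximizes $R(\mathbf t)$ subject to $\sum_g\hat m_{0g}t_g\le\alpha R(\mathbf t)$.

The kernel $\kappa$ is due to Jin (2008). Maximizing the number of rejections follows Ignatiadis et al. (2016) and Durand (2019), and treating the two tails separately follows Sun and Cai (2007).

By (1), GAP+ rejects at least as many hypotheses as any weighted BH procedure on its cells. Step 3 takes $O(m^2)$ operations. One finds the least cost $\hat m_{0g}t_g$ of making $j$ rejections in cell $g$, and then combines the cells by the knapsack recursion.

## 3 Theoretical Properties

### 3.1 Validity of GAP

The first condition is the joint form of Conditions (A1) and (A3) of XCS.

**(B1) Linear approximation.** There are independent centered arrays $(Z_{k,i})_{i\in\mathcal H_0}$, $k=1,\dots,n$, with $Z_{k,i}\in\mathbb R^2$ and $\mathbb E\exp(|Z_{k,i}|/C)\le2$, such that each
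$$X_i=(X_{i1},X_{i2})=n^{-1/2}\sum_kZ_{k,i}$$
has identity covariance. There are constants $s_i$ and $b=o(\ell^{-1/2})$ such that w.h.p., for all $i\in\mathcal H_0$, we have $|T_i-X_{i1}|\le b$ and $s_i+X_{i2}$ lies within distance $b$ of the cell containing $S_i$.

Let $\rho_{ij}$ be the operator norm of $\mathrm{Cov}(X_i,X_j)$. Let $\rho(k)$ be the maximum over $i$ of the $k$th largest entry of $(\rho_{ij})_j$, with $\rho(k)=0$ if there are fewer than $k$ entries. Define
$$\eta_D=\sup_{k>D}\rho(k)\log(ek/D).$$
Let $r=r_m\le m$ tend to infinity.

**(B2) Dependence at scale $r$.** $\eta_{\epsilon r}\to0$ for every fixed $\epsilon>0$.

**Theorem 1.** *Assume (B1), (B2) and $\log m=o(n^{1/3})$. For every sequence $\pi_*$ and every $\epsilon>0$, w.h.p.*
$$V_{\rm GAP}\le(\alpha+\epsilon)R_{\rm GAP}+\epsilon r .$$
*Hence, if $R_{\rm GAP}\ge r$ w.h.p., then*
$$\limsup\mathrm{FDR}_{\rm GAP}\le\alpha\qquad\text{and}\qquad\mathbb P(\mathrm{FDP}_{\rm GAP}\le\alpha+\epsilon)\to1 .$$

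**Remark 1.** Each of the following implies (B2).

(a) Apart from $o(r)$ entries in each row, $\rho_{ij}=o\{1/\log(em/r)\}$ uniformly. The exceptional entries may equal one. This contains Condition (A2) of XCS, applied to the pairs.

(b) $\max_i\sum_j\rho_{ij}^q=o(r)$ for some fixed $q>0$, since then $\rho(k)\le\{o(r)/k\}^{1/q}$. With $q=2$, this holds whenever the covariance matrix of $(X_i)_i$ has largest eigenvalue $o(r)$.

(c) $\rho_{ij}\le f(|i-j|)$ for a fixed $f$ with $f(k)\log k\to0$. This is the condition of Berman (1964).

**Remark 2.** Suppose that $2r$ indices satisfy $T_i=\tau_i+O_{\mathbb P}(1)$ and $|\tau_i|-\sqrt{2\log(m/r)}\to\infty$, both uniformly. Each then has $p_i\le\alpha r/m$ w.h.p., and Markov's inequality gives $R_{\rm GAP}\ge R_{\rm BH}\ge r$ w.h.p. Even for BH with independent $t$-tests, FDP control fails with boundedly many signals, and normal calibration can fail once $\log m\ge cn^{1/3}$ (Liu and Shao, 2014).

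**Remark 3.** Any $o(r)$ nulls may be left out of (B1) and (B2), as they change $V$ by $o(r)$. XCS leave out $m^{o(1)}$ nulls. If nothing is assumed about those tests, their number must be $o(r)$.

**Example 1.** Let the null $T_i$ be i.i.d. $N(0,1)$, and add $\lceil\sqrt m\rceil$ signals distributed as $N(\ell,1)$. Put $S_i=\vartheta\,\mathrm{sign}(1/2-p_i)|\xi_i|$, where $\vartheta$ is one independent fair sign. Each $S_i$ is standard normal and independent of $T_i$, so (A1)–(A3) of XCS hold as literally stated.

The cut point $0$ isolates the tests with $p_i\le1/2$. If $\pi_*\le0.1$, they receive weight above $1.9$ w.h.p. For $\alpha<1/2$, Step 1 of Section A.3, with $1.9\alpha$ in place of $\alpha$, gives $\liminf\mathrm{FDR}_{\rm GAP}\ge1.9\alpha$. Thus the joint law of the pairs has to be restricted.

Theorem 1 follows from a bound that is uniform over all cell rules and lets $L$ grow. In particular, it holds for any data-driven weights that are constant on cells and sum to $m$.

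**Proposition 1.** *Assume (B1). Suppose that, for some sequence $D\ge1$,*
$$L(\eta_D+\delta)\to0,\qquad DL\log(eL)=o(r),\qquad b+n^{-1/5}=o(h).$$
*Then for every $\epsilon>0$, w.h.p.,*
$$V(\mathbf t)\le(1+\epsilon)\sum_gm_{0g}t_g+\epsilon r\qquad\text{for all cell rules }\mathbf t.$$

### 3.2 Necessity of the Dependence Condition

Let $\varrho=\varrho_m:\{1,\dots,m\}\to[0,1]$ be nonincreasing with $\varrho(1)=1$. Let $\mathcal P(\varrho,r)$ consist of the models in which:

- $(T_i)\sim N(\boldsymbol\tau,\Sigma)$ and $(S_i)\sim N(\mathbf s,\Sigma)$ are independent, and $\Sigma$ is a correlation matrix;
- $\mathcal H_0=\{i:\tau_i=0\}$, and at least $r$ indices have $|\tau_i|\ge\ell$;
- $\rho(k)\le\varrho(k)$ for all $k$.

These models arise from two normal samples with equal sizes, a common covariance matrix and known variances.

**Theorem 2.** *Let the integers $r\to\infty$ satisfy $r=o(m)$, and let $\pi_*=o(r/m)$, for instance $\pi_*=1/m$. The following are equivalent.*

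*(i) For every $\epsilon>0$, $\sup_{k>\epsilon r}\varrho(k)\log\{ek/(\epsilon r)\}\to0$.*

*(ii) For every $\epsilon>0$, $\sup_{\mathcal P(\varrho,r)}\mathbb P(\mathrm{FDP}_{\rm GAP}>\alpha+\epsilon)\to0$.*

*(iii) $\limsup_m\sup_{\mathcal P(\varrho,r)}\mathrm{FDR}_{\rm GAP}\le\alpha$.*

For example, one block of $r$ nulls with correlation $0.1$ can invalidate GAP, while any number of perfectly correlated blocks of size $o(r)$ cannot. The auxiliary statistic can isolate the block, and the search in Step 3 then selects it when it happens to produce extra rejections.

A fixed $\pi_*$ bounds the weights and limits this effect. In that case Theorem 1 extends further.

**Proposition 2.** *Let $\pi_*$ be fixed. Let $\mathcal E$ be a symmetric set of pairs $i\ne j$ with*
$$\zeta=\sum_{(i,j)\in\mathcal E}m^{-2/(1+\rho_{ij})}=o(\ell^{-3}).$$
*Theorem 1 remains true if (B2) holds only after $\rho_{ij}$ is replaced by $0$ on $\mathcal E$.*

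Each test may thus have $m^\nu$ further neighbors with correlations up to a fixed $\bar\rho<1$, provided $\nu<(1-\bar\rho)/(1+\bar\rho)$. This covers the neighborhoods that Liu and Shao (2014) allow for BH.

### 3.3 Oracle Power of GAP+

Since GAP+ estimates null counts, we now need a model for the non-nulls as well.

**(B3)** Condition (B1) holds for all $m$ indices with $T_i-\tau_i$ in place of $T_i$, where $\tau_i=0$ exactly on $\mathcal H_0$. With $\rho(k)$ computed over all indices, there are $D=D_m\ge1$ and a fixed $\gamma\in(0,1/2]$ such that $\eta_D+\delta=O(\ell^{-1-\gamma})$ and $b=O(\ell^{-1/2-\gamma})$.

The correlation and dimension assumptions of XCS imply the bound on $\eta_D+\delta$, with $D$ constant and $\gamma$ small.

For measurable $\varphi:\mathbb R^2\to[0,1]$, put
$$A(\varphi)=\sum_{i\in\mathcal H_1}\mathbb E\varphi(\tau_i+\xi,s_i+\xi'),\qquad B(\varphi)=\sum_{i\in\mathcal H_0}\mathbb E\varphi(\xi,s_i+\xi'),$$
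$$A^*(\alpha)=\max\big[A(\varphi):B(\varphi)\le\alpha\{A(\varphi)+B(\varphi)\}\big].$$
The maximum exists by weak-* compactness. It is the expected number of true discoveries of the oracle of Cai et al. (2019) that knows the empirical distribution of the $(\tau_i,s_i)$.

**Theorem 3.** *Assume (B3) and put $r=D\ell^{1+\gamma}$. Let $R_+$ and $V_+$ be the counts for GAP+, and let $\epsilon>0$.*

*(a) W.h.p., $V_+\le(\alpha+\epsilon)R_+ +\epsilon r$.*

*(b) Suppose also that $\min_{i\in\mathcal H_1}|\tau_i|\ge c$, that $\max_i|s_i|=O(\sqrt\ell)$, and that $A^*(\alpha')\ge2r$ for a fixed $\alpha'<\alpha$. Then w.h.p.*
$$V_+\le(\alpha+\epsilon)R_+\qquad\text{and}\qquad R_+-V_+\ge(1-\epsilon)A^*(\alpha').$$

Part (b) compares powers by their ratio, so it remains informative when the oracle finds a vanishing fraction of the signals. The distribution of the effects need not be smooth or converge.

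## 4 Verification for Primary and Auxiliary Statistics

Consider two samples of sizes $n_1\asymp n_2$ whose standardized coordinates are uniformly sub-Gaussian, and let $\delta\to0$. Denote the correlations in sample $d$ by $\rho_{i,j,d}$. Let $v_{i,d}=\mathrm{Var}(\bar Y_{i,d})$, with the usual estimate $\hat v_{i,d}$. The statistics of XCS are
$$T_i=\frac{\bar Y_{i,1}-\bar Y_{i,2}}{(\hat v_{i,1}+\hat v_{i,2})^{1/2}},\qquad S_i=\frac{\bar Y_{i,1}/\hat v_{i,1}+\bar Y_{i,2}/\hat v_{i,2}}{(1/\hat v_{i,1}+1/\hat v_{i,2})^{1/2}} .$$

With the true variances, $(T_i,S_i)$ is the image of $(\bar Y_{i,d}/\sqrt{v_{i,d}})_{d=1,2}$ under the rotation
$$O_i=\begin{pmatrix}c_{i1}&-c_{i2}\\c_{i2}&c_{i1}\end{pmatrix},\qquad c_{id}=\Big(\frac{v_{i,d}}{v_{i,1}+v_{i,2}}\Big)^{1/2}.$$
Write this image as $(\tau_i,s_i)+X_i$, with $X_i$ centered. Then $\mathrm{Cov}(X_i,X_j)=O_i\,\mathrm{diag}(\rho_{i,j,1},\rho_{i,j,2})\,O_j^\top$, and so
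$$\rho_{ij}=\max(|\rho_{i,j,1}|,|\rho_{i,j,2}|).$$
This is exactly the quantity that (A2) of XCS restricts.

By Bernstein's inequality, w.h.p. all variance estimates have relative error at most $C\sqrt{\ell/n}$, and all $|X_{i1}|,|X_{i2}|\le4\sqrt\ell$. Hence
$$|T_i-\tau_i-X_{i1}|\le C\sqrt{\ell/n}\,|\tau_i+X_{i1}|,\qquad|S_i-s_i-X_{i2}|\le C\sqrt{\ell/n}\,|(\tau_i,s_i)+X_i| .$$
For a null with $|s_i|>9\sqrt\ell$, both $S_i$ and $s_i+X_{i2}$ lie in the same unbounded cell of the GAP grid. Thus (B1) holds with $b=C\ell/\sqrt n=o(\ell^{-1/2})$, whatever the means are. If all $|\tau_i|+|s_i|=O(\sqrt\ell)$, the same $b$ serves in (B3).

For regression, covariance and precision matrices, the leading terms derived by XCS are again rotations of two independent standardized sums. Our results apply whenever the remainders satisfy (B1). We do not rederive those remainder bounds, which carry their own sparsity and sample size requirements.

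## 5 Discussion

The dependence that GAP tolerates is set by the number of discoveries. Any $o(r)$ correlations per test are harmless, and beyond these the $k$th largest must be small relative to $1/\log(e+k/r)$.

Three limitations remain. Theorem 2 concerns the worst case over a class and a small trimming constant; for fixed $\pi_*$ we have only sufficient conditions. The oracle in Theorem 3 decides each test from its own pair, and a rule that models the correlations could do better. Finally, the results are asymptotic, and the tuning of GAP+ has not been studied numerically.

## Appendix A: Proofs

Throughout, $m$ is large. In Sections A.1, A.2 and A.4, $D\ge1$ and $\eta:=\eta_D+\delta\le1/32$. Put $z_*=4\sqrt\ell$ and $Q=[-z_*,z_*]^2$.

Each coordinate of $X_i$ has cumulant generating function at most $\lambda^2/2+C|\lambda|^3/\sqrt n$ for $|\lambda|\le c\sqrt n$. Chernoff's bound gives
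$$\mathbb P(X_i\notin Q)\le Cm^{-8}.\tag{2}$$

To work with densities, let $\sigma=n^{-2/5}$ and replace $X_i$ by $(1-\sigma^2)^{1/2}X_i+\sigma\xi_i$. This preserves the identity covariance and (2), and increases no $\rho_{ij}$. W.h.p. it moves every $X_i$ by at most $C\sigma\sqrt\ell\le n^{-1/5}$. We therefore replace $b$ by $b+n^{-1/5}$, which is still $o(\ell^{-1/2})$. Under (B3) it is still $O(\ell^{-1/2-\gamma})$, because there $n\ge\ell^5$.

### A.1 Technical Lemmas

The first lemma is a saddlepoint estimate in the manner of Daniels (1954), with derivatives.

**Lemma 1.** *Let $Y_1,\dots,Y_n$ be independent centered vectors of dimension at most four, with $\mathbb E\exp(|Y_k|/C)\le2$. Suppose that $Y=n^{-1/2}\sum_kY_k+\sigma\xi$ has covariance $\Sigma$ with eigenvalues in $[1/2,3/2]$. Write its density as $\phi_\Sigma G$, where $\phi_\Sigma$ is the $N(0,\Sigma)$ density. Then*
$$|\nabla^j(G-1)(x)|\le C\delta\ell^{-j/2}\qquad(|x|\le8\sqrt\ell,\ j=0,1,2).$$

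**Proof.** It suffices to treat $\Sigma^{-1/2}Y$ for $|x|\le12\sqrt\ell$. This vector is a normalized sum $Y_0$ plus an independent Gaussian vector whose covariance lies between $\frac23\sigma^2I$ and $I$. Let $M$ be its moment generating function at complex arguments, and put $H(w)=M(w)e^{-w^\top w/2}$. Fourier inversion of the density tilted by $x$ gives
$$G(x)=\int H(x+\mathrm iy)\,\phi(y)\,dy .$$

For $|w|\le2c\sqrt n$ with $c$ small, Taylor expansion of the cumulant generating functions gives $H=e^\psi$, where $|\nabla^j\psi(w)|\le C|w|^{3-j}/\sqrt n$. After decreasing $c$, we have $|\psi(x+\mathrm iy)|\le C+|y|^2/4$ for $|y|\le c\sqrt n$. In this range,
$$|\nabla^j(H-1)(x+\mathrm iy)|\le C\delta\ell^{-j/2}(1+|y|)^4e^{|y|^2/4},$$
which integrates against $\phi$ to the required bound.

For $|y|>c\sqrt n$, we use the decay of the Gaussian factor of $M$. With $v$ ranging over the signed coordinate vectors, $1+|Y_0|^2\le C\sum_ve^{v^\top Y_0}$ and $M(x+v)\le Ce^{|x+v|^2/2}$. It follows that
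$$|\nabla^jH(x+\mathrm iy)|\,\phi(y)\le Ce^{C\sqrt\ell}(1+|y|)^2e^{-\sigma^2|y|^2/3}.$$
Since $\sqrt\ell\le n^{1/6}$, this range contributes at most $n^C\exp(Cn^{1/6}-c'n^{1/5})=o(\delta/\ell)$. ∎

Call a pair $(i,j)$ *far* if $\rho_{ij}\le\eta$, and *near* otherwise. Put $\omega_{ij}=\exp(-2\eta/\rho_{ij})$, with $\omega_{ij}=0$ if $\rho_{ij}=0$. Near pairs, which include $i=j$, have $\omega_{ij}\ge e^{-2}$. An entry of rank $k>D$ in its row has $\omega_{ij}\le(D/ek)^2$. The row sums are therefore at most $2D$, and for $a_i\ge0$,
$$\sum_{i,j}\omega_{ij}\sqrt{a_ia_j}\le2D\sum_ia_i.\tag{3}$$

**Lemma 2.** *(a) For a far pair, let $\rho=\rho_{ij}$ and write the density of $(X_i,X_j)$ as $\Pi\phi$. On $Q^2$,*
$$|\Pi-1|\le(1+C\eta)e^{\rho|x|^2}-1,\qquad|\partial_1\partial_3\Pi|\le C(\rho+\eta/\ell)e^{2\rho|x|^2}.\tag{4}$$
*If $f:\mathbb R^4\to[0,1]$ and $P=\int f\phi$, then*
$$\int fe^{2\rho|x|^2}\phi\le e^{64\eta}P+2\omega_{ij}\sqrt P.\tag{5}$$

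*(b) For $f_i:\mathbb R^2\to[0,1]$ and $A=\sum_i\int f_i\phi$,*
$$\mathbb E\Big\{\sum_if_i(X_i)-A\Big\}^2\le C\{D(A+1)+\eta A^2\}.$$

**Proof.** (a) The covariance $\Sigma$ of the pair satisfies $\|\Sigma-I\|=\rho$ and $\|I-\Sigma^{-1}\|\le2\rho$. Moreover,
$$\Pi(x)=(\det\Sigma)^{-1/2}\exp\{x^\top(I-\Sigma^{-1})x/2\}\,G(x).$$
Lemma 1 gives $|\log\Pi|\le\rho|x|^2+C\eta$, which is the first bound. It also gives
$$|\partial_1\partial_3\Pi|\le Ce^{\rho|x|^2}\big(\rho+\rho^2|x|^2+\rho|x|\delta\ell^{-1/2}+\delta/\ell\big).$$
The second bound follows from $|x|\le8\sqrt\ell$ and $1+\rho|x|^2\le e^{\rho|x|^2}$.

Since $\int e^{|x|^2/4}\phi=4$, Hölder's inequality bounds the left side of (5) by $P(4/P)^{8\rho}$. If $P/4\ge\omega_{ij}^4$, this is at most $e^{64\eta}P$. Otherwise, as $8\rho\le1/4$, it is at most $4(P/4)^{3/4}\le2\omega_{ij}\sqrt P$.

(b) By (2), restricting every $f_i$ to $Q$ changes the $L^2$ norm by $O(m^{-3})$. Assume this is done, and let $a_i=\int f_i\phi$. Lemma 1 gives $|\mathbb Ef_i(X_i)-a_i|\le C\eta a_i$. For every pair,
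$$|\mathbb Ef_i(X_i)f_j(X_j)-a_ia_j|\le C\eta a_ia_j+C\omega_{ij}\sqrt{a_ia_j}.$$
This follows from (4) and (5) for far pairs, and from Cauchy–Schwarz for near pairs. Sum and apply (3). ∎

The next lemma is the main step. It shows that uniformity in the threshold costs only a constant factor.

**Lemma 3.** *Let $E_i\subset\mathbb R$ be Borel sets, $q_i=\mathbb P(\xi\in E_i)$ and $\mu=\sum_iq_i$. Let $U(z)=\sum_i1\{X_{i1}\ge z,\ X_{i2}\in E_i\}$. For fixed $\epsilon\in(0,1)$ and all $a>0$,*
$$\mathbb P\Big[\sup_z\big\{|U(z)-\mu\bar\Phi(z)|-\epsilon\mu\bar\Phi(z)\big\}>a\Big]\le C_\epsilon(D/a+\eta).$$

**Proof.** Constants may depend on $\epsilon$. We may assume $D\le a\le m$, and may replace $\epsilon$ and $a$ in the event by absolute multiples. By (2), we may count only $X_i\in Q$, take $E_i\subset[-z_*,z_*]$, restrict to $|z|\le z_*$, and replace $\bar\Phi(z)$ by $F(z)=\Phi(z_*)-\Phi(z)$.

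*Step 1: a grid.* Let $z_0=-z_*$ and $F(z_{k+1})=F(z_k)/(1+\epsilon)$. If $\mu F(z_0)<a$, Lemma 2(b) gives $U(z_0)\le2a$ outside an event of probability $C(D/a+\eta)$, and we are done.

Otherwise let $J$ be the last index with $\mu F(z_J)\ge a$, and put $\Lambda=\log(e\mu/D)$. Then $1\le\Lambda\le2\ell$ and $J\le C\Lambda$. For $k\le J$, the ratio $W_k=U(z_k)/\{\mu F(z_k)\}$ satisfies
$$\|W_k-1\|_2^2\le C(D/a+\eta)\tag{6}$$
by Lemma 2(b). We use (6) only for the boundedly many indices up to and including the first with $z_k\ge1$.

*Step 2: one increment.* Let $k<J$, $z=z_k\ge1$ and $z'=z_{k+1}$. Define
$$\psi=\frac{1_{[z',z_*]}}{F(z')}-\frac{1_{[z,z_*]}}{F(z)},\qquad\Psi(y)=\int_y^{z_*}\psi\phi,\qquad Y_i=\psi(X_{i1})1\{X_{i2}\in E_i\}.$$
Then $W_{k+1}-W_k=\mu^{-1}\sum_iY_i$ and $\Psi(z)=\Psi(z_*)=0$. Since $|\psi|\le1/F(z)$, Mills' inequality gives $|\Psi(y)|\le\phi(y)/\{zF(z)\}$ on $[z,z_*]$.

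For a far pair, integration by parts in $x_1$ and $x_3$ yields
$$\mathbb EY_iY_j=\int_{[z,z_*]\times E_i\times[z,z_*]\times E_j}\Psi(x_1)\phi(x_2)\Psi(x_3)\phi(x_4)\,\partial_1\partial_3\Pi(x)\,dx .$$
Apply (4), and then (5) with $P=F(z)^2q_iq_j$. This gives
$$|\mathbb EY_iY_j|\le\frac{C(\rho_{ij}+\eta/\ell)}{z^2}\,q_iq_j+\frac{C\omega_{ij}\sqrt{q_iq_j}}{F(z)}.\tag{7}$$
For a near pair the last term alone is a bound, because $\mathbb EY_i^2\le Cq_i/F(z)$.

Entries of rank above $\sqrt{\mu D}$ in a row are at most $2\eta/\Lambda$. Hence, for each $i$,
$$\sum_{j:\,(i,j)\text{ far}}\rho_{ij}q_j\le\eta\sqrt{\mu D}+2\eta\mu/\Lambda\le C\eta\mu/\Lambda .$$
Summing (7) and using (3), we obtain
$$\|W_{k+1}-W_k\|_2\le\frac C{z_k}\sqrt{\frac\eta\Lambda}+C\sqrt{\frac D{\mu F(z_k)}}.\tag{8}$$

*Step 3: summation.* Since $F(z_k)\ge1/m$, we have $\bar\Phi(z_k)\le2F(z_k)\le2(1+\epsilon)^{-k}$. Thus $z_k^2\ge ck$ whenever $z_k\ge1$, and the sum of these $1/z_k$ is at most $C\sqrt\Lambda$. The last terms in (8) form a geometric series with sum at most $C\sqrt{D/a}$. Together with (6),
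$$\Big\|\max_{k\le J}|W_k-1|\Big\|_2^2\le C(D/a+\eta).$$
If this maximum is at most $\epsilon$, monotonicity gives $|U(z)-\mu F(z)|\le3\epsilon\mu F(z)+4a$ for all $|z|\le z_*$. Markov's inequality completes the proof. ∎

**Lemma 4.** *Suppose that $B_g\ge0$ and $\mathbb P(B_g>a)\le C(D/a+\eta)$ for all $a>0$ and $g\le L$. If $L\eta\to0$ and $DL\log(eL)=o(y)$, then $\sum_gB_g=o_{\mathbb P}(y)$.*

**Proof.** We have
$$\mathbb P\Big(\sum_gB_g>y\Big)\le\frac1y\sum_g\mathbb E(B_g\wedge y)\le C\frac{LD}y\log\frac{ey}D+CL\eta\to0 .$$
The same holds for $\epsilon y$ in place of $y$. ∎

For an interval $I$, let $I^+=\{x:\mathrm{dist}(x,I)\le b\}$ and $I^-=\{x:\mathrm{dist}(x,I^c)>b\}$.

**Lemma 5.** *If $I$ has length at least $h$, possibly infinite, then for every $s$,*
$$\mathbb P(s+\xi\in I^+\setminus I^-)\le b'\,\mathbb P(s+\xi\in I)+m^{-8},\qquad b'=Cb(\sqrt\ell+1/h).$$

**Proof.** The set $I^+\setminus I^-$ lies in at most two strips of length $2b$. Points farther than $z_*$ from $s$ carry probability at most $m^{-8}$. If a strip comes within $z_*$ of $s$, the density varies by a bounded factor over the strip and the adjoining piece of $I$ of length $\min(h,\ell^{-1/2})$. ∎

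### A.2 Proofs of Proposition 1, Theorem 1 and Proposition 2

**Proof of Proposition 1.** On the event in (B1),
$$1\{s_i+X_{i2}\in I_g^-\}\le1\{i\in\mathcal G_g\}\le1\{s_i+X_{i2}\in I_g^+\}.\tag{9}$$
Fix $\epsilon\le1/4$. Apply Lemma 3 with $E_i=I_g^\pm-s_i$, both to $X_{i1}$ and to $-X_{i1}$. Let $B_g$ be the largest positive part of the four suprema.

Put $\mu_{0g}=\sum_{i\in\mathcal H_0}\mathbb P(s_i+\xi\in I_g)$, and let $V_g(\mathbf t)$ count the false rejections in cell $g$. Since $b'\to0$, Lemma 5, applied to $I_g$ and to half-lines, gives for all $\mathbf t$
$$V_g(\mathbf t)\le(1+2\epsilon)\mu_{0g}t_g+2B_g+1,\qquad m_{0g}\ge(1-2\epsilon)\mu_{0g}-B_g-1 .$$
The second inequality uses $z\to-\infty$. As $t_g\le1$,
$$V_g(\mathbf t)\le(1+8\epsilon)m_{0g}t_g+5(B_g+1).$$
Lemma 4 gives $\sum_g(B_g+1)=o_{\mathbb P}(r)$, and $\epsilon$ is arbitrary. ∎

**Proof of Theorem 1.** By (B2) and a diagonal argument, there is a sequence $1\le D=o(r)$ with $\eta_D\to0$. Here $L$ is fixed, $\delta\to0$ and $h\to\infty$, so Proposition 1 applies. Combining it with $m_{0g}\le m_g$ and (1) proves the first claim. The rest follows because $\mathrm{FDP}\le1$. ∎

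**Proof of Proposition 2.** Choose $D$ as above for the modified correlations, and fix a small $\epsilon'>0$. We revisit Lemma 3 when $\mu\ge\epsilon'm$, with $a=\sqrt{Dr}=o(m)$.

For $1\le z\le z_*$ with $F(z)\ge1/m$, Chernoff's bound for $X_{i1}+X_{j1}$ gives
$$\mathbb P(X_{i1}\ge z,X_{j1}\ge z)\le Ce^{-z^2/(1+\rho_{ij})}\le C\ell F(z)^{2/(1+\rho_{ij})}\le C\ell F(z)^2m^{2-2/(1+\rho_{ij})}.$$
The final bound is trivial for $z<1$. The pairs in $\mathcal E$ therefore add $O(\ell\zeta)$ to each squared norm in (6) and (8), while all other pairs are treated as before. Since $O(\ell)$ norms are summed, the probability in Lemma 3 grows by $O(\ell^3\zeta)=o(1)$.

Thus $B_g=o_{\mathbb P}(r)$, and the proof of Proposition 1 applies, for every cell with $\mu_{0g}\ge2\epsilon'm$.

To any other cell, append $\lceil2\epsilon'm\rceil$ independent standard normal pairs with $E_i=\mathbb R$. The upper bound on the enlarged count gives, with an absolute constant $C$,
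$$V_g\le C\epsilon'mt_g+o_{\mathbb P}(r).$$
The weights of GAP are at most $\pi_*^{-2}$, so $mt_g\le\pi_*^{-2}R_{\rm GAP}$. Sum over the fixed number of cells and let $\epsilon'\downarrow0$. ∎

### A.3 Proof of Theorem 2

Gaussian statistics satisfy (B1) with $b=0$ and, by infinite divisibility, with $n$ as large as we like. The $r$ strong signals give $R_{\rm BH}\ge r$ w.h.p. Theorem 1, applied along an arbitrary sequence of models, shows that (i) implies (ii). Clearly (ii) implies (iii).

Suppose that (i) fails. Along a subsequence there are fixed $\epsilon,c\in(0,1)$ and integers $k>\epsilon r$ with
$$\varrho(k)\log\{ek/(\epsilon r)\}\ge c .$$
Put $c_1=\epsilon(1-\alpha)/8$. After passing to a further subsequence, one of two cases holds.

- **Case I:** $k/r$ is bounded. Let $k'=\lceil\epsilon r\rceil$, and let $M=Ar$ for a fixed integer $A\ge4/c_1$. Take a constant $\theta\in(0,1/3]$ with $\theta\le\varrho(k)$.
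- **Case II:** $k/r\to\infty$. Let $k'=M=\lceil\sqrt{kr}\rceil$ and $\theta=c/\{3\log(M/r)\}$. Since $\log\{ek/(\epsilon r)\}\sim2\log(M/r)$, eventually $\theta\le\min\{\varrho(k),1/3\}$.

In both cases $k'\le k$ and $M=o(m)$.

Take exactly $r$ non-nulls, each with $\tau_i=\ell$. Choose null sets $\mathcal B\subset\mathcal M$ of sizes $k'$ and $M$. On $\mathcal B$ let $T_i=\sqrt\theta\,W+\sqrt{1-\theta}\,\xi_i$, with $W$ standard normal, and let all other coordinates be independent. Put $s_i=\ell$ on $\mathcal M\cup\mathcal H_1$ and $s_i=0$ elsewhere.

This model lies in $\mathcal P(\varrho,r)$, and both of its mean vectors have $o(m)$ nonzero entries. Every procedure with $R\ge1$ has $\mathrm{FDP}\ge1-r/R$.

*Step 1: the FDP is at least $\alpha-o_{\mathbb P}(1)$.* Fix $a<\alpha$ and let $R_a=\lceil r/(1-a)\rceil$. Among the $m-o(m)$ independent nulls, $\{\alpha+o_{\mathbb P}(1)\}R_a$ have $p_i\le\alpha R_a/m$. W.h.p. so do all $r$ signals. Hence $R_{\rm GAP}\ge R_{\rm BH}\ge R_a$ and $\mathrm{FDP}_{\rm GAP}\ge a$ w.h.p.

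*Step 2: the weights.* W.h.p. the cut point $2\sqrt\ell$ separates $\mathcal M\cup\mathcal H_1$ from the other indices.

For $i\in\mathcal B$, the symmetrized density of $T_i$ given $W$, divided by $\phi(x)$, is
$$\frac1{\sqrt{1-\theta}}\exp\Big\{-\frac{\theta(x^2+W^2)}{2(1-\theta)}\Big\}\cosh\frac{\sqrt\theta\,Wx}{1-\theta}\le\exp\Big\{\frac\theta{2(1-\theta)}\Big(1-W^2+\frac{W^2x^2}{1-\theta}\Big)\Big\}.$$
Here we used $\cosh y\le e^{y^2/2}$. The right side is at most one if $W\ge2$ and $x^2\le1/2$. As $p_i>1/2$ implies $T_i^2<1/2$, every $i\in\mathcal M$ has $\mathbb P(p_i\le1/2\mid W)\ge1/2$ when $W\ge2$.

Let $\Omega$ be the event that at least half of the p-values in $\mathcal M$ are at most $1/2$, and at least half of those outside $\mathcal M\cup\mathcal H_1$ exceed $1/2$. By conditional independence, $\mathbb P(\Omega\mid W)\ge1/4$ for $W\ge2$.

On $\Omega$, apart from an event of vanishing probability, the small group has $|\mathcal G|\hat\pi/(1-\hat\pi)\ge r$. The large group has $\hat\pi=\pi_*$, so the same quantity is at most $2m\pi_*=o(r)$ there. The small group therefore receives weight at least $\{1-o(1)\}m/(M+r)$.

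Let $R_1=\lceil r/(1-\alpha-c_1)\rceil$. It follows that there is a deterministic $t\sim\alpha R_1/(M+r)$ such that, on this event, $R_{\rm GAP}\ge R_1$ whenever
$$|\{i\in\mathcal M:p_i\le t\}|\ge R_1-r=\{\alpha+c_1+o(1)\}R_1.\tag{10}$$

*Step 3: the excess.* We find a constant $w_0\ge2$ such that (10) has conditional probability tending to one, uniformly on $W\ge w_0$.

In Case I, $t$ tends to a constant in $(0,1)$. Choose $w_0$ so that $\mathbb P(p_i\le t\mid W)\ge1/2$ for $i\in\mathcal B$ and $W\ge w_0$. The set $\mathcal M\setminus\mathcal B$ contains at least $(A-1)r$ independent nulls. By the conditional law of large numbers, the count in (10) is at least
$$\epsilon r/2+(A-1)rt-o_{\mathbb P}(r)\ge\{2c_1+\alpha-c_1/2-o_{\mathbb P}(1)\}R_1 .$$

In Case II, let $z=\bar\Phi^{-1}(t/2)$. Then $z^2\sim2\log(M/r)$ and $\theta z^2\to c_2:=2c/3$. For $i\in\mathcal B$ and $W\ge w_0$, Mills' ratio gives
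$$\frac{\mathbb P(p_i\le t\mid W)}t\ge\frac1{2\bar\Phi(z)}\bar\Phi\Big(\frac{z-\sqrt\theta\,w_0}{\sqrt{1-\theta}}\Big)\to\frac12\exp(w_0\sqrt{c_2}-c_2/2).$$
Choose $w_0$ so that this limit exceeds $1/\alpha$. The count in (10) is then at least $\{1-o_{\mathbb P}(1)\}R_1$.

In both cases, $\mathbb P(\mathrm{FDP}_{\rm GAP}\ge\alpha+c_1)\ge\bar\Phi(w_0)/4-o(1)$. With Step 1,
$$\liminf\mathrm{FDR}_{\rm GAP}\ge\alpha+c_1\bar\Phi(w_0)/4$$
along the subsequence. So (iii) fails. ∎

### A.4 Proof of Theorem 3

Put $q_{ig}=\mathbb P(s_i+\xi\in I_g)$, $\mu_g=\sum_iq_{ig}$ and $\mu_{0g}=\sum_{i\in\mathcal H_0}q_{ig}$.

*Step 1: the estimated null counts.* Let $\epsilon_m=\ell^{-\gamma/4}$, and let $\psi_i:\mathbb R\to[0,1]$ be deterministic and $u$-Lipschitz. We claim that w.h.p., for all $g$,
$$\Big|\sum_{i\in\mathcal G_g}\psi_i(T_i)-\sum_iq_{ig}\mathbb E\psi_i(\tau_i+\xi)\Big|\le2\epsilon_m\mu_g+B_g,\tag{11}$$
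where $B_g\ge0$ and $\sum_gB_g=o_{\mathbb P}(r\ell^{-\gamma/2})$.

By (9), the first sum lies between the two sums
$$\sum_i\{\psi_i(\tau_i+X_{i1})\pm ub\}\,1\{s_i+X_{i2}\in I_g^\pm\},$$
with the first factor trimmed to $[0,1]$. By Lemma 5, their Gaussian means differ from the target by at most $(b'+ub)\mu_g+1\le\epsilon_m\mu_g+1$. By Lemma 2(b), each deviates from its Gaussian mean by more than $\epsilon_m\mu_g+a$ with probability at most $C\{D/(\epsilon_ma)+\eta/\epsilon_m^2\}$. Finally,
$$L\eta/\epsilon_m^2=O(u^2\ell^{-\gamma/2})\to0,\qquad(D/\epsilon_m)L\log(eL)=o(r\ell^{-\gamma/2}).$$
Lemma 4, with $(D/\epsilon_m,\eta/\epsilon_m^2)$ in place of $(D,\eta)$, proves the claim.

Let $K_u=e^{u^2/2}=\ell^{o(1)}$. Then $|\kappa|\le K_u$, $|\kappa'|\le uK_u$, and
$$\chi(\tau):=\mathbb E\kappa(\tau+\xi)=\int_{-1}^1(1-|y|)\cos(uy\tau)\,dy=\Big\{\frac{\sin(u\tau/2)}{u\tau/2}\Big\}^2 .$$
Thus $\chi\ge0$ and $\chi(0)=1$. Put $\bar\chi=\max_{i\in\mathcal H_1}\chi(\tau_i)$, with $\bar\chi=0$ if $\mathcal H_1$ is empty.

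Apply (11) with $\psi_i$ equal to $1$, to $1\{i\in\mathcal H_0\}$, and to $(1+\kappa/K_u)/2$, and add the three error terms $B_g$. Since $K_u\epsilon_m=o(1/u)$, w.h.p.
$$m_{0g}-CK_uB_g\le\hat m_{0g}\le\mu_{0g}+(\bar\chi+2/u)\mu_g+CK_uB_g\tag{12}$$
for all $g$, and $K_u\sum_gB_g=o_{\mathbb P}(r)$.

By the left inequality, the rule chosen by GAP+ satisfies $\sum_gm_{0g}t_g\le\alpha R_+ +o_{\mathbb P}(r)$. Proposition 1 applies under (B3) and proves (a).

*Step 2: a cell rule that imitates the oracle.* Fix $\alpha''\in[\alpha',\alpha)$. Let $\varphi$ attain $A^*(\alpha'')$, and write $A=A(\varphi)\ge2r$ and $B=B(\varphi)$.

Average $\varphi(z,s)$ over $s$ in each bounded cell, and set it to zero on the two unbounded cells. Call the result $\bar\varphi$. Every cell that meets $[s_i-z_*,s_i+z_*]$ is bounded, because $|s_i|=o(u\sqrt\ell)$. On such a cell, $\phi(s-s_i)=\{1+O(1/u)\}q_{ig}/h$. The other cells carry probability at most $m^{-8}$ in total. Hence
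$$A(\bar\varphi)=\{1+o(1)\}A+o(1),\qquad B(\bar\varphi)=\{1+o(1)\}B+o(1).$$

In each cell, replace $\bar\varphi$ by the Neyman–Pearson test of the same size $t_g$ against the mixture $\sum_{i\in\mathcal H_1}q_{ig}\phi(z-\tau_i)$. The likelihood ratio is strictly convex in $z$, so this test rejects outside an interval. We obtain a deterministic cell rule $\mathbf t$ with
$$A(\mathbf t)\ge A(\bar\varphi),\qquad B(\mathbf t)=B(\bar\varphi)=\sum_g\mu_{0g}t_g .$$
Put $\bar R=A(\mathbf t)+B(\mathbf t)$. Then
$$\bar R\ge\{1-o(1)\}(A+B),\qquad B(\mathbf t)\le\{\alpha''+o(1)\}\bar R,\qquad\sum_g\mu_gt_g\le\bar R.\tag{13}$$
The last inequality holds because the power of a Neyman–Pearson test is at least its size.

*Step 3: feasibility.* The rejection region of $\mathbf t$ consists of at most $2L$ rectangles. Shrink each by $b$, and count the points $(\tau_i,s_i)+X_i$ in their union. W.h.p. this count is at most $R(\mathbf t)$. By Lemma 5 its Gaussian mean is $\{1-o(1)\}\bar R$. Since $D/\bar R\to0$, Lemma 2(b) gives
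$$R(\mathbf t)\ge\{1-o_{\mathbb P}(1)\}\bar R .$$

Also $\bar\chi\le4/(cu)^2\to0$. So (12) and (13) give
$$\sum_g\hat m_{0g}t_g\le\{\alpha''+o_{\mathbb P}(1)\}\bar R .$$
Because $\alpha''<\alpha$, the rule $\mathbf t$ is feasible for GAP+ w.h.p. Therefore
$$R_+\ge\{1-o_{\mathbb P}(1)\}(A+B).\tag{14}$$
In particular $R_+\ge r$ w.h.p., and (a) gives the FDP claim.

*Step 4: true discoveries.* If $B=\alpha''(A+B)$, then (14) and the FDP claim give
$$R_+-V_+\ge\Big\{\frac{1-\alpha}{1-\alpha''}-o_{\mathbb P}(1)\Big\}A .$$

If $B<\alpha''(A+B)$, then $\varphi=1$ almost everywhere. Otherwise, mixing $\varphi$ slightly with the constant rule $1$ would increase $A$ while keeping the constraint. In this case $A+B=m$ and $A=|\mathcal H_1|\ge(1-\alpha)m$. By (14),
$$R_+-V_+\ge A-(m-R_+)\ge\{1-o_{\mathbb P}(1)\}A .$$

In both cases $A\ge A^*(\alpha')$. Taking $\alpha''$ close enough to $\alpha$ proves (b). ∎
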